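\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,times,natbib}
\usepackage[margin=1in]{geometry}
\newcommand{\ind}{\mathrel{\perp\!\!\!\perp}}
\newcommand{\Y}{\mathbf Y}
\newcommand{\W}{\mathbf W}
\newcommand{\dd}{\mathrm d}
\newcommand{\ci}[1]{\Y_A\ind_{#1}\Y_C\mid\Y_B}
\newtheoremstyle{note}{8pt}{8pt}{}{}{\bfseries}{:}{.5em}{}
\theoremstyle{note}
\newtheorem{definition}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{Inner and Outer Independence from a Common Rectangle\\
\Large A short proof and a correction for \citet{zw}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section{Three notions of conditional independence}

\citet{zw} introduced outer and inner conditional independence of $\Y_A$ and $\Y_C$ given $\Y_B$
for random vectors whose support is not a product set. Their main result, Proposition~1, asserts
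that on $[0,\infty)^d\setminus[0,1]^d$ both notions coincide with the extremal conditional
independence of \citet{eh}. For $B=\emptyset$, this note proves the assertion in full, in a few
lines. For $B\neq\emptyset$ it cannot be proved as stated, because \emph{it is false}: each of the
two equivalences has a counterexample. We prove the implications that survive, determine exactly
when inner independence implies outer independence, and recover a three-way equivalence in a
corrected form.

Throughout, $A,B,C$ partition $\{1,\ldots,d\}$, with $A$ and $C$ nonempty. A \emph{rectangle} is a
product of measurable sets, one for each block of coordinates. A random vector has \emph{support}
$\Omega$ if it lies in $\Omega$ almost surely and every open set meeting $\Omega$ has positive
probability.

\begin{definition}[\citealp{zw,eh}]
Let $\Y=(\Y_A,\Y_B,\Y_C)$ have support $\Omega$.
\begin{itemize}
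\item[(a)] \emph{Outer} independence, $\ci{o}$, holds if $\Y$ has the law of
$(\W\mid\W\in\Omega)$ for some random vector $\W$ that satisfies $\W_A\ind\W_C\mid\W_B$ and whose
support is a rectangle containing $\Omega$.
\item[(b)] \emph{Inner} independence, $\ci{i}$, holds if $\Y_A\ind\Y_C\mid(\Y_B,\Y\in S)$ for
every rectangle $S\subset\Omega$ of positive probability.
\item[(c)] \emph{Extremal} independence, $\ci{e}$, holds if $\Y_A\ind\Y_C\mid(\Y_B,Y_j>1)$ for
$j=1,\ldots,d$.
\end{itemize}
\end{definition}

We also write $\ci{\sigma}$ if the law of $\Y$ is the restriction to $\Omega$ of a measure
$\rho(\dd b)\,\kappa_b(\dd y_A,\dd y_C)$, where $\rho$ is $\sigma$-finite and $\kappa$ is a
probability kernel whose values are almost all product measures. This relaxes (a) by allowing
infinite total mass.

For $k\in\{A,B,C\}$, put
\[
L_k=[0,\infty)^{|k|},\qquad L_k^1=[0,1]^{|k|},\qquad L_k^2=L_k\setminus L_k^1,\qquad
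G_k=(1,\infty)^{|k|}.
\]
Let $\nu$ be the law of $\Y_B$, and $\mu_b$ the conditional law of $(\Y_A,\Y_C)$ given $\Y_B=b$.
When $B=\emptyset$, the space $L_B=L_B^1$ is a single point. With $0/0=0$ and $x/0=\infty$ for
$x>0$, define
\[
p_{rs}(b)=\mu_b(L_A^r\times L_C^s),\qquad
M=\int_{L_B^1}\frac{p_{12}\,p_{21}}{p_{22}}\,\dd\nu .
\]

\begin{prop}\label{prop:main}
Let $\Y$ have support $\Omega=[0,\infty)^d\setminus[0,1]^d$.
\begin{itemize}
\item[(a)] If $B=\emptyset$, then
\[
\Y_A\ind_o\Y_C\quad\Leftrightarrow\quad\Y_A\ind_i\Y_C\quad\Leftrightarrow\quad\Y_A\ind_e\Y_C .
\]
\item[(b)] For every $B$, $\ci{i}$ implies $\ci{e}$, and
\[
\ci{o}\quad\Leftrightarrow\quad\big(\ci{i}\ \text{ and }\ M<\infty\big).
\]
\item[(c)] For every $B$, if
\begin{equation}\label{eq:pos}
\mu_b(G_A\times G_C)>0\quad\text{for $\nu$-almost every }b\in L_B^1,
\end{equation}
then
\[
\ci{\sigma}\quad\Leftrightarrow\quad\ci{i}\quad\Leftrightarrow\quad\ci{e}.
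\]
\end{itemize}
\end{prop}

\begin{remark}
Parts (a) and (b) assume nothing about $\Y$ beyond its support. Condition \eqref{eq:pos} holds
whenever $\Y$ has an almost everywhere positive density on $\Omega$. By (b) and (c), the
equivalence asserted by Zhang and Wang is true when \eqref{eq:pos} holds and $M<\infty$. Both
conditions are automatic for $B=\emptyset$. In general neither can be dropped, as the next two
examples show.
\end{remark}

\begin{example}[extremal but not inner]
Take $A=\{1,2\}$, $B=\{3\}$ and $C=\{4\}$. With probability $1/2$, let $\Y$ be a vector of four
independent standard exponential variables conditioned to lie in $\Omega$. Otherwise let $\Y$ be
$(2,0,0,0)$ or $(0,2,0,1)$, with equal probabilities. The support is $\Omega$. Given $Y_j>1$ and
$Y_3=b>0$, the other coordinates are independent. The event $\{Y_j>1,Y_3=0\}$ retains at most one
of the two atoms. Hence $\ci{e}$. But on the rectangle $L_A^2\times\{0\}\times L_C$, which has
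probability $1/2$, the variable $Y_4=Y_2/2$ is not constant. So inner independence fails.
\end{example}

\begin{example}[inner but not outer]\label{ex:pareto}
Take $A=\{1\}$, $B=\{2\}$ and $C=\{3\}$, and let $\Y$ have density
\[
\lambda(y)=K\,y_2^{-4}\,e^{-y_1/y_2}\,e^{-y_3/y_2},\qquad y\in\Omega,\ y_2>0 .
\]
The integral of $\lambda$ over each set $\{y_j>1\}$ is $K$, so a normalizing constant $K$ exists.
For fixed $y_2$ the formula is a function of $y_1$ times a function of $y_3$, so inner and extremal
independence hold. For $0<b\le1$ and $u=e^{-1/b}$,
\[
p_{22}(b)\,\nu(\dd b)=Kb^{-2}u^2\,\dd b,\qquad
p_{12}(b)\,\nu(\dd b)=p_{21}(b)\,\nu(\dd b)=Kb^{-2}u(1-u)\,\dd b .
\]
Thus $M=K\int_0^1b^{-2}(1-e^{-1/b})^2\,\dd b=\infty$, and outer independence fails by
Proposition~\ref{prop:main}(b).
\end{example}

The law in Example~\ref{ex:pareto} is multivariate Pareto. In fact, outer independence fails for
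every multivariate Pareto law with a positive continuous density, which is the setting of Engelke
and Hitz.

\begin{prop}\label{prop:pareto}
Let $B\ne\emptyset$, and let $\lambda$ be positive, continuous and homogeneous of order $-(d+1)$ on
$(0,\infty)^d$. If the restriction of $\lambda$ to $[0,\infty)^d\setminus[0,1]^d$ is a density of
$\Y$, then $\ci{o}$ does not hold.
\end{prop}

The gap in \citet{zw} is in their eqn.~(13), which defines the law of $\W$ on the unit cube. It
gives $L_A^1\times H\times L_C^1$ a mass proportional to
$(\int_Hp_{12}\,\dd\nu)(\int_Hp_{21}\,\dd\nu)/\int_Hp_{22}\,\dd\nu$. In general this is not
additive in $H$, so it does not define a measure.

Their idea of filling the cube by a cross-product ratio is nevertheless the starting point here.
That ratio is classical for incomplete contingency tables \citep{goodman}, and $M$ is a continuous
version of the stratified estimate of a missing cell in \citet{sd}. \citet{strokorb} compared the
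factorizations on the sets $\{y_j>1\}$ over their common intersection, for Pareto laws with
$B=\emptyset$. \citet[Theorems 4.1 and 4.4]{eis} characterized a relative of inner independence,
for measures on $\mathbb R^d\setminus\{0\}$, through a small class of test sets and through
kernels. We use these ideas but none of these results, and know of no earlier correction. The
simplification is one of order. Zhang and Wang define $\W$ piece by piece and then check
independence case by case. We define its law as a product, and one cancellation shows that it agrees
with the law of $\Y$ on $\Omega$.

Starting from a product also gives a short proof of their Proposition~2, with no conditioning on a
null event.

\begin{prop}\label{prop:axes}
Let the support $\Omega$ of $\Y$ consist of the points for which one block $y_k$ lies in $L_k^2$
and the other blocks vanish. Then outer, inner and extremal independence all hold, and so are
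equivalent.
\end{prop}

\section{Proofs of the propositions}

\subsection{Proof of Proposition \ref{prop:main} when $B=\emptyset$}

Say that a finite measure $\mu$ on $L_A\times L_C$ \emph{factorizes} on a rectangle $R$ if its
restriction to $R$ is a product of two finite measures, possibly zero. When $\mu(R)>0$, this means
that the two blocks are independent under $\mu(\cdot\mid R)$. The property passes to subrectangles
and to multiples of $\mu$.

\begin{lemma}\label{lem}
If $\mu(U\times V)>0$, then the product measure
\[
\mu^{U,V}=\frac{\mu(\,\cdot\times V)\otimes\mu(U\times\cdot\,)}{\mu(U\times V)}
\]
agrees with $\mu$ on every rectangle $R\supset U\times V$ on which $\mu$ factorizes.
\end{lemma}

\begin{proof}
Write $\mu=\alpha\otimes\gamma$ on $R$. For a nonempty rectangle $S\times T\subset R$,
\[
\mu^{U,V}(S\times T)=\frac{\alpha(S)\gamma(V)\,\alpha(U)\gamma(T)}{\alpha(U)\gamma(V)}
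=\mu(S\times T),
\]
and such rectangles determine a finite measure on $R$.
\end{proof}

\begin{proof}[Proof of (a)]
Let $\mu$ be the law of $\Y$. The rectangles
\[
R_j=\{(y_A,y_C)\in L_A\times L_C:y_j>1\},\qquad j\in A\cup C,
\]
have union $\Omega$. They all contain the open set $G_A\times G_C$, which has positive mass.

Under outer independence, $\mu$ agrees on $\Omega$ with a multiple of a product measure, so it
factorizes on every rectangle in $\Omega$. This is inner independence. Inner independence, applied
to the $R_j$, gives extremal independence.

Under extremal independence, Lemma~\ref{lem} gives $\mu=\mu^{G_A,G_C}$ on each $R_j$, and hence on
$\Omega$. Let $\W$ have law proportional to $\mu^{G_A,G_C}$. Then $\W_A\ind\W_C$, and
$(\W\mid\W\in\Omega)$ has law $\mu$. If an open set $O$ meets $L_A$, then $O\times G_C$ is open and
meets $\Omega$, so $P(\W_A\in O)>0$. The same holds for $\W_C$, so $\W$ has support
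$L_A\times L_C$. This is outer independence.
\end{proof}

\subsection{Proof of Proposition \ref{prop:main} for an arbitrary $B$}

We apply the same argument to each $\mu_b$. We use the standard facts that regular conditional laws
exist and are almost everywhere unique, and that conditional independence holds exactly when almost
all of them are products \citep[Chapter 6]{kallenberg}. Statements about $b$ are meant
$\nu$-almost everywhere. The measure $\mu_b$ is concentrated on the section $\Omega_b$ of $\Omega$.
This section is $L_A\times L_C$ for $b\in L_B^2$, while for $b\in L_B^1$
\[
\Omega_b=\bigcup_{j\in A\cup C}R_j=(L_A^2\times L_C)\cup(L_A\times L_C^2).
\]

Given $\Y\in S=S_A\times S_B\times S_C$, the law of $\Y_B$ is proportional to
$\mu_b(S_A\times S_C)\,\nu(\dd b)$ on $S_B$, and the conditional law of $(\Y_A,\Y_C)$ is
$\mu_b(\cdot\mid S_A\times S_C)$. Hence $\Y_A\ind\Y_C\mid(\Y_B,\Y\in S)$ means that $\mu_b$
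factorizes on $S_A\times S_C$ for $b\in S_B$. A rectangle $S\subset[0,\infty)^d$ avoids the unit
cube exactly when $S_k\subset L_k^2$ for some $k$. Inner independence is therefore equivalent to
\begin{equation}\label{eq:inner}
\begin{cases}
\mu_b\text{ is a product measure},&b\in L_B^2,\\
\mu_b\text{ factorizes on }L_A^2\times L_C\text{ and on }L_A\times L_C^2,&b\in L_B^1 .
\end{cases}
\end{equation}

\begin{proof}[Proof of (c)]
Suppose $\ci{\sigma}$, and put $h(b)=\kappa_b(\Omega_b)$. Restricting $\rho(\dd b)\kappa_b$ to
$\Omega$ gives
\begin{equation}\label{eq:restrict}
\dd\nu=h\,\dd\rho,\qquad \mu_b=\kappa_b(\,\cdot\cap\Omega_b)/h(b).
\end{equation}
Since $\kappa_b$ is a product, \eqref{eq:inner} follows. Inner independence implies extremal
independence because each $\{y\in\Omega:y_j>1\}$ is a rectangle. Neither step uses \eqref{eq:pos}.

Now suppose $\ci{e}$. For $b\in L_B^2$ put $\pi_b=\mu_b$, which is a product by the conditions
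with $j\in B$. For $b\in L_B^1$ put $\pi_b=\mu_b^{G_A,G_C}$, as \eqref{eq:pos} allows. By the
conditions with $j\in A\cup C$ and Lemma~\ref{lem}, this agrees with $\mu_b$ on each $R_j$, and
hence on $\Omega_b$. So $\nu(\dd b)\pi_b$ restricts on $\Omega$ to the law of $\Y$. The total mass
$t(b)$ of $\pi_b$ lies in $[1,\infty)$, and $\dd\rho=t\,\dd\nu$, $\kappa_b=\pi_b/t(b)$ give
$\ci{\sigma}$.
\end{proof}

\begin{proof}[Proof of (b)]
We have just seen that inner independence implies extremal independence.

Suppose $\ci{o}$. Since $\Omega$ has interior points, $P(\W\in\Omega)>0$. Let $\rho$ be the law of
$\W_B$ divided by $P(\W\in\Omega)$, and let $\kappa_b$ be the law of $(\W_A,\W_C)$ given $\W_B=b$.
Then \eqref{eq:restrict} holds and gives inner independence. As $\kappa_b$ is a product, for
$b\in L_B^1$ it also gives
\[
p_{12}\,p_{21}=p_{22}\,\frac{\kappa_b(L_A^1\times L_C^1)}{h}\le\frac{p_{22}}{h},
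\qquad\text{so that}\qquad
M\le\int_{L_B^1}\frac{\dd\nu}{h}\le\rho(L_B^1)<\infty .
\]

Conversely, suppose that \eqref{eq:inner} holds and $M<\infty$. By (a) we may take
$B\ne\emptyset$. Define the kernel
\[
\pi_b=\begin{cases}
\mu_b^{L_A^2,L_C^2},&b\in L_B^1\text{ and }p_{22}(b)>0,\\
\mu_b,&\text{otherwise.}
\end{cases}
\]
By \eqref{eq:inner} and Lemma~\ref{lem}, $\pi_b=\mu_b$ on $\Omega_b$. Moreover, $\pi_b$ is a
product. This needs checking only when $b\in L_B^1$ and $p_{22}(b)=0$. There $M<\infty$ forces
$p_{12}(b)p_{21}(b)=0$, so $\mu_b$ is concentrated on one of the two rectangles in
\eqref{eq:inner}, on which it factorizes. The measure $\Pi=\nu(\dd b)\pi_b$ thus has product
conditional laws, agrees with the law of $\Y$ on $\Omega$, and gives the unit cube the finite mass
$M$.

It remains to arrange the support. Since $\nu$ has at most countably many atoms, there is a
countable dense set $D\subset L_B^1$ with $\nu(D)=0$. Let $\tau$ be a probability measure on $D$
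that charges every point. Add to $\Pi$ the product of $\tau$ with the uniform laws on $L_A^1$ and
$L_C^1$. This changes nothing on $\Omega$ and makes the support $[0,\infty)^d$. The conditional
laws remain products because $\tau$ and $\nu$ are mutually singular. Dividing by $2+M$ gives the law
of the required $\W$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:pareto}}

\begin{proof}
By Proposition~\ref{prop:main}(b), it suffices to show that \eqref{eq:inner} forces $M=\infty$.
Here $\nu$ has a density $g$ that is positive and finite almost everywhere, and $\mu_b$ has density
$\lambda(\cdot,b,\cdot)/g(b)$ on $\Omega_b$. The first line of \eqref{eq:inner} gives
\[
\lambda(x,b,z)\,\lambda(x',b,z')=\lambda(x,b,z')\,\lambda(x',b,z)
\]
for almost all positive arguments with $b\in L_B^2$, and by continuity for all of them. Scaling all
the arguments by a common factor removes the restriction on $b$. For $b\in L_B^1$, integrate over
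$x\in L_A^1$, $z\in L_C^1$, $x'\in L_A^2$ and $z'\in L_C^2$ to get
\[
p_{22}(b)\int_{L_A^1\times L_C^1}\lambda(x,b,z)\,\dd x\,\dd z=g(b)\,p_{12}(b)\,p_{21}(b).
\]
Since $p_{22}>0$, it follows that $M=\int_{(0,1]^d}\lambda>0$. By homogeneity,
$M\ge\int_{(0,1/2]^d}\lambda=2M$. Hence $M=\infty$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:axes}}

\begin{proof}
Let $m_k$ be the law of $\Y_k$ restricted to $L_k^2$, and let $\W$ have law proportional to
\[
(\delta_0+m_A)\otimes(\delta_0+m_B)\otimes(\delta_0+m_C),
\]
omitting the middle factor if $B=\emptyset$. The support of $\W$ is the product of the sets
$\{0\}\cup L_k^2$, which contains $\Omega$. When the product is expanded, the terms with exactly one
factor $m_k$ add up to the law of $\Y$, and the other terms give no mass to $\Omega$. This proves
outer independence. Independent blocks remain independent after conditioning on a rectangle, which
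proves inner independence. Finally, given $Y_j>1$, one of $\Y_A$ and $\Y_C$ is identically zero,
which proves extremal independence.
\end{proof}

\begin{thebibliography}{9}

\bibitem[Engelke and Hitz(2020)]{eh}
Engelke, S. and Hitz, A.~S. (2020).
Graphical models for extremes (with discussion).
\emph{Journal of the Royal Statistical Society, Series B}, 82:871--932.

\bibitem[Engelke et~al.(2022)]{eis}
Engelke, S., Ivanovs, J., and Strokorb, K. (2022).
Graphical models for infinite measures with applications to extremes.
arXiv:2211.15769.

\bibitem[Goodman(1968)]{goodman}
Goodman, L.~A. (1968).
The analysis of cross-classified data: independence, quasi-independence, and interactions in
contingency tables with or without missing entries.
\emph{Journal of the American Statistical Association}, 63:1091--1131.

\bibitem[Kallenberg(2002)]{kallenberg}
Kallenberg, O. (2002).
\emph{Foundations of Modern Probability}, 2nd edition. Springer, New York.

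\bibitem[Sekar and Deming(1949)]{sd}
Sekar, C.~C. and Deming, W.~E. (1949).
On a method of estimating birth and death rates and the extent of registration.
\emph{Journal of the American Statistical Association}, 44:101--115.

\bibitem[Strokorb(2020)]{strokorb}
Strokorb, K. (2020).
Extremal independence old and new. arXiv:2002.07808.

\bibitem[Zhang and Wang(2020)]{zw}
Zhang, Y. and Wang, L. (2020).
Conditional independence beyond domain separability: discussion of Engelke and Hitz (2020).
arXiv:2006.01036.

\end{thebibliography}

\end{document}
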